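\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\F}{\mathcal{F}_h}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathcal{E}_h}
\newcommand{\est}{\widehat f}
\newcommand{\proj}{f^\star_{\F}}
\newcommand{\Wt}{\widetilde W}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Reducing the Excess Risk Bound for \textit{Condensit\'e}\\ to a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the excess risk bound of Reisach, Collier, Luedtke, and Chambaz for their conditional density estimator \textit{condensit\'e}.
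The original proof rests on Talagrand's inequality, a localization theorem, two contraction inequalities, and Dudley's entropy bound.
Ours invokes none of these results.
It bounds one exponential moment of the excess risk by expanding a square, swapping observations with independent copies, and summing a geometric series along a chain of covers.
The assumptions are unchanged, the constant is explicit, and the term of order $n^{-1/2}$ improves to $n^{-1/(1+\rho)}$, where $2\rho<2$ is the entropy exponent of the function class.
\end{abstract}

\section{Introduction}

Conditional density estimation asks for the whole law of a response $Y$ given covariates $X$.
\citet{reisach} turn this task into one least-squares regression.
They pair each of $n$ observations with $M$ uniform auxiliary points, and use as targets the values of a kernel of bandwidth $h$ at the differences between the response and these points.
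Their main theorem is a tail bound on the excess risk of the resulting estimator, uniform in $M$.

The proof of that theorem draws on much of empirical process theory.
Two features of the statement seem to call for this.
First, the deviation term has order $t/n$, which usually comes from a variance-sensitive concentration inequality.
Second, the $M$ targets built from one observation are dependent, which the original proof handles by vector contraction.
We show that neither tool is needed.

\paragraph{Contribution.}
We prove the theorem in full from Jensen's inequality, Markov's inequality, and the bound $\cosh x\le e^{x^2/2}$.
Section~\ref{sec:lit} relates the argument to earlier work.
Section~\ref{sec:method} introduces the estimator and states the theorem together with the stronger moment bound from which we derive it.
Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the result and conclude.
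The complete proof is in Appendix~\ref{app:proof}.

\section{Related Literature}\label{sec:lit}

We distinguish \textit{concentration-based} proofs, which compare the supremum of a process with its mean, from \textit{offset-based} proofs, which let a negative quadratic term absorb the fluctuations.

\paragraph{Concentration-based proofs.}
The standard route applies Talagrand's inequality to nested sublevel sets of the excess risk and solves a fixed-point inequality \citep{bbm,kolt}.
\citet{reisach} take this route through \citet[Theorem~4.3]{kolt}.
To bound the fixed point, they then symmetrize, apply the vector contraction inequality of \citet{maurer}, apply scalar contraction, and use Dudley's entropy integral.
Theirs is the only proof of this particular theorem that we know of.

\paragraph{Offset-based proofs.}
For ordinary regression there are lighter arguments.
\citet{lrs} bound the excess risk by a Rademacher process with a negative quadratic offset, which they control by chaining.
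Their bound in expectation uses two contraction steps, and their tail bound assumes a lower isometry property.
\citet{krv} obtain exponential tails without that assumption by proving a concentration inequality with the exponential Efron--Stein method.
The work closest to ours is \citet[Proposition~7 and Theorem~12]{vij}, who treats bounded exp-concave losses.
He writes the offset in terms of loss differences and bounds exponential moments of the excess risk.
His symmetrization leaves random signs on the quadratic term, and a contraction argument removes them before the chaining step.
Exponential moments of offset processes are also central in \citet{pz}.
Their Gaussian analogue is the Wills functional, which \citet{mourtada} characterizes through covering numbers and local widths.

\paragraph{Placing our contribution.}
Our proof is offset-based, and its ingredients have known sources.
We take the offset from \citet{lrs}, and its formulation through loss differences and exponential moments from \citet{vij}.
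Lemma~\ref{lem:curv} is the classical projection inequality.
Its population and empirical cases are the Bernstein and offset conditions, which \citet{krv} describe as dual to each other.
The second sample goes back to \citet{vc} and chaining to \citet{dudley}; see also \citet{ab} for chaining on a double sample.

What we add is a shorter assembly.
Using the projection inequality at both minimizers makes the offset invariant under swaps, so the contraction step disappears.
Averaging the levels of the chain with weights $2^{-k}$ bounds the exponential moment directly, so no entropy integral or separate deviation bound is needed.
Since the loss is never split into parts, the dependent targets require no extra step.

\section{Method}\label{sec:method}

We first recall the estimator and explain the idea of the proof. We then state the results.

\subsection{Overview}

\paragraph{Setting and objective.}
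The setting is that of \citet{reisach}.
The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ with values in $\X\times[0,1]$.
There is a constant $c>0$ such that, for each $h>0$, the kernel $K_h$ satisfies $|K_h|\le c/h$, and $\F$ is a closed convex class of measurable functions $(x,y)\mapsto f(y|x)$ with values in $[0,c/h]$.
The auxiliary points $Y'_{im}$, $1\le m\le M$, are uniform on $[0,1]$ and independent of each other and of the data.
The targets are $Z_{im}=K_h(Y_i-Y'_{im})$.

We call $W_i=(X_i,(Y'_{im})_m,(Z_{im})_m)$ a \textit{block}.
The blocks are independent with a common law $P$, and $P_n$ is their empirical law.
We write $P\varphi$ for $\int\varphi\,\mathrm dP$.
The loss of $f$ on a block $w=(x,\bar y',\bar z)$ is
\[
\ell[f](w)=\frac1M\sum_{m=1}^M\bigl(f(y'_m|x)-z_m\bigr)^2 .
\]
The estimator $\est$ is any measurably chosen minimizer of $P_n\ell[f]$ over $\F$, and $\proj$ minimizes $P\ell[f]$ over $\F$.
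We want to bound the excess risk of $\est$, where
\[
\ER(f)=P\bigl(\ell[f]-\ell[\proj]\bigr).
\]
Equivalently, $\ER(f)=Q^\star(f-f_h^\star)^2-Q^\star(\proj-f_h^\star)^2$, where $Q^\star$ is the law of $(X_1,Y'_{11})$ and $f_h^\star(y|x)=\E[K_h(Y-y)\mid X=x]$ is the regression function of the targets.

\paragraph{Key idea.}
On the training blocks, $\est$ beats $\proj$. On fresh blocks, $\proj$ beats $\est$ on average.
By convexity, each wins by a quadratic margin.
Let $v_i$ be the rescaled excess loss of $\est$ on the $i$th fresh block minus that on the $i$th training block.
Adding the two margins bounds a multiple of $n\ER(\est)$ by the conditional mean of $\sum_i(v_i-2v_i^2)$.
Swapping training and fresh blocks at random attaches signs to the linear terms and none to the squares.
The squares then pay for the exponential moment of the signed sum, and only the cost of covering $\F$ remains.

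\subsection{Theoretical Main Result}

Let $N(\varepsilon,\F,L^2(Q))$ be the least number of $L^2(Q)$-balls of radius $\varepsilon$ that cover $\F$.

\begin{assumption}\label{ass}
There are constants $A>0$ and $\rho\in[0,1)$ such that each $\F$ has a measurable envelope $F_h\le c/h$ with
\[
\log N(\varepsilon,\F,L^2(Q))\le\left(\frac{A\|F_h\|_{L^2(Q)}}{\varepsilon}\right)^{2\rho}
\]
for all $\varepsilon>0$ and all finitely supported laws $Q$ on $\X\times[0,1]$.
\end{assumption}

\noindent
This is Assumption~1 of \citet{reisach}, with the normalization $F_h\le c/h$ that they state just after their theorem and use in its proof.
Appendix~\ref{app:env} shows that the theorem needs such a normalization.

\begin{theorem}[Excess risk bound; \citealp{reisach}]\label{thm}
Let Assumption~\ref{ass} hold and set $C=5120\max\{1,A\}$. For all $n,M\ge1$ and $h,t>0$,
\begin{equation}\label{eq:thm}
\mathbb P\left(\ER(\est)\ge C\left[\frac{c^2\,2^{1-\rho}}{h^2\sqrt n\,(1-\rho)}
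+\frac tn\left(\sqrt{\Bigl(\frac{2c}h\Bigr)^2+\frac18}-\frac{2c}h\right)^{-2}\right]\right)\le e^{1-t}.
\end{equation}
\end{theorem}

\noindent
The original statement leaves $C$ unspecified. We obtain the theorem by applying Markov's inequality to the following bound.

\begin{proposition}[Exponential moment]\label{prop}
Under Assumption~\ref{ass}, for all $n,M\ge1$ and $h>0$,
\[
\log\E\exp\left(\frac{nh^2}{256c^2}\,\ER(\est)\right)\le H,
\qquad\text{where }H=\frac{20\,(A^2n)^{\rho/(1+\rho)}}{1-\rho}.
\]
\end{proposition}

\noindent
Both statements are proved in Appendix~\ref{app:proof}.

\section{Discussion and Limitations}\label{sec:disc}

\paragraph{Theoretical result.}
The leading term $H/n$ has order $n^{-1/(1+\rho)}$, which is smaller than $n^{-1/2}$ for every $\rho<1$.
This rate is known for ordinary regression \citep{kolt,lrs}. Here it holds uniformly in $M$.
The proof uses nothing about the joint law of the entries of a block, so it also covers stratified auxiliary samples.

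\paragraph{Why two shortcuts fall short.}
The bounded differences inequality would give a deviation term of order $\sqrt{t/n}$.
At $t=\sqrt n$ this is $n^{-1/4}$, whereas \eqref{eq:thm} requires $n^{-1/2}$.
A single cover in place of the chain would give a bound of order $\varepsilon+\varepsilon^{-2\rho}/n$.
At best this is $n^{-1/(1+2\rho)}$, which is too large when $\rho>1/2$.

\paragraph{Limitations.}
Like the original, our proof needs a bounded convex class and does not show a benefit from increasing $M$.
We have not optimized the constants, and we make no claim that the factor $h^{-2}$ is sharp.

\section{Conclusion}\label{sec:conc}

The excess risk bound for \textit{condensit\'e} follows from one exponential moment that can be bounded by hand.
The curvature of the squared loss, used at both the empirical and the population minimizer, removes the need for concentration, localization, and contraction theorems.

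\newpage
\appendix

\section{Glossary}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{11cm}|}
\hline
$P$, $P_n$ & Law and empirical law of the blocks, written $\bar P_h^\star$ and $\bar P_{h,n}$ by \citet{reisach}.\\
$b$ & The number $2c/h$, which bounds every residual $|f(y'_m|x)-z_m|$.\\
$d[f,g]$ & The function $w\mapsto\frac1M\sum_{m=1}^M(f-g)^2(y'_m|x)$ on blocks.\\
$\langle\cdot,\cdot\rangle$, $|\cdot|$ & Euclidean inner product and norm on $\R^n$.\\
$\E_\epsilon$ & Average over the $2^n$ sign vectors $\epsilon\in\{-1,1\}^n$.\\
\hline
\end{tabular}
\end{center}

\section{Proof of the Main Result}\label{app:proof}

We first bound the excess risk by an offset sum (Appendix~\ref{app:curv}).
Next we bound the exponential moment of such sums under random signs (Appendix~\ref{app:chain}).
Swapping blocks then joins the two bounds (Appendix~\ref{app:comb}).

\subsection{Bounding the excess risk by an offset sum}\label{app:curv}

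\begin{lemma}\label{lem:curv}
Let $\nu$ be $P$ or $P_n$, and let $g$ minimize $\nu\ell[\cdot]$ over $\F$. Then $\nu\, d[f,g]\le\nu(\ell[f]-\ell[g])$ for all $f\in\F$.
\end{lemma}

\begin{proof}
For $s\in(0,1)$ the function $g+s(f-g)$ lies in $\F$. Expanding the square gives
\[
0\le\nu\bigl(\ell[g+s(f-g)]-\ell[g]\bigr)=s\,\nu(\ell[f]-\ell[g])-s(1-s)\,\nu\, d[f,g].
\]
Divide by $s$ and let $s\to0$.
\end{proof}

Let $b=2c/h$. For any $f$ with values in $[0,c/h]$, put $L_f=(\ell[f]-\ell[\proj])/(32b^2)$.
Two such functions satisfy $\sqrt{\ell[f]}+\sqrt{\ell[g]}\le2b$, and the triangle inequality in $\R^M$ gives $|\sqrt{\ell[f]}-\sqrt{\ell[g]}|\le\sqrt{d[f,g]}$. Hence
\begin{equation}\label{eq:lip}
(L_f-L_g)^2\le\frac{d[f,g]}{256b^2}.
\end{equation}
Write $L=L_{\est}$. Since $L_{\proj}=0$, we have $L^2\le d[\est,\proj]/(256b^2)$.
Lemma~\ref{lem:curv}, applied with $(\nu,g)=(P,\proj)$ and with $(\nu,g)=(P_n,\est)$, therefore yields
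\begin{equation}\label{eq:two}
8PL^2\le PL,\qquad 8P_nL^2\le-P_nL .
\end{equation}
Let $\Wt=(\Wt_1,\dots,\Wt_n)$ be an independent copy of $W=(W_1,\dots,W_n)$. Define $v(f)\in\R^n$ and $G=G(W,\Wt)$ by
\[
v_i(f)=L_f(\Wt_i)-L_f(W_i),\qquad G=\sum_{i=1}^n\bigl(v_i(\est)-2v_i(\est)^2\bigr),
\]
where $\est$ is computed from $W$. Using $v_i(\est)^2\le2L(\Wt_i)^2+2L(W_i)^2$ and then \eqref{eq:two}, we get
\begin{equation}\label{eq:offset}
\E[G\mid W]\ge nP(L-4L^2)+nP_n(-L-4L^2)\ge\frac n2\,PL=\frac{n\,\ER(\est)}{64b^2}.
\end{equation}

\subsection{Chaining the exponential moment}\label{app:chain}

\begin{lemma}\label{lem:chain}
Let $T\subset\R^n$ be finite and nonempty, $R>0$, and $\rho\in[0,1)$. Suppose that, for every $r>0$, the set $T$ is covered by at most $\exp((R/r)^{2\rho})$ closed balls of radius $r$. Then
\[
\log\E_\epsilon\exp\max_{v\in T}\bigl(\langle\epsilon,v\rangle-2|v|^2\bigr)\le\frac{20\,R^{2\rho/(1+\rho)}}{1-\rho}.
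\]
\end{lemma}

\begin{proof}
For $k\ge1$ let $r_k=(2^{-k}R^\rho)^{1/(1+\rho)}$, so that $(R/r_k)^{2\rho}=4^kr_k^2$ and $r_{k+1}\le r_k\le2r_{k+1}$.
Fix a cover as in the hypothesis at each radius $r_k$. For $v\in T$, let $\pi_kv$ be the center of a ball of that cover containing $v$, and let $\pi_0v=0$.
The links $u_k=\pi_kv-\pi_{k-1}v$ sum to $v$.
As $v$ varies, $u_k$ ranges over a set $U_k$. Counting pairs of centers and using the triangle inequality, we find
\begin{equation}\label{eq:links}
\log\#U_k\le2\cdot4^kr_k^2,\qquad |u_1|^2\le2|v|^2+2r_1^2,\qquad |u_k|\le3r_k\quad(k\ge2).
\end{equation}
Define
\[
S_k=\frac1{\#U_k}\sum_{u\in U_k}\exp\Bigl(2^k\langle\epsilon,u\rangle-\tfrac12\,4^k|u|^2\Bigr),
\qquad S=\sum_{k\ge1}2^{-k}S_k .
\]
Since $\cosh x\le e^{x^2/2}$, we have $\E_\epsilon S_k\le1$. Thus $\E_\epsilon S\le1$. Also $S_k\le2^n$ for every $\epsilon$, so all series below are well defined.
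Keeping only the term $u=u_k$ in $S_k$ and taking logarithms gives
\[
\langle\epsilon,u_k\rangle\le2^{-k}\log S_k+2^{k-1}|u_k|^2+2^{-k}\log\#U_k .
\]
Sum over $k$. By concavity of the logarithm and \eqref{eq:links}, every $v\in T$ satisfies
\[
\langle\epsilon,v\rangle\le\log S+2|v|^2+\Bigl(\frac92+2\Bigr)\sum_{k\ge1}2^kr_k^2 .
\]
The last series is geometric. With $\gamma=(1-\rho)/(1+\rho)$,
\[
\sum_{k\ge1}2^kr_k^2=\frac{R^{2\rho/(1+\rho)}}{2^\gamma-1}\le\frac{R^{2\rho/(1+\rho)}}{\gamma\log2}\le\frac{3R^{2\rho/(1+\rho)}}{1-\rho}.
\]
Subtract $2|v|^2$, maximize over $v$, exponentiate, and use $\E_\epsilon S\le1$.
\end{proof}

\subsection{Combining the parts}\label{app:comb}

\begin{proof}[Proof of Proposition~\ref{prop}]
For $\epsilon\in\{-1,1\}^n$, swap $W_i$ and $\Wt_i$ whenever $\epsilon_i=-1$.
Let $\est_\epsilon$ and $G_\epsilon$ be the values of $\est$ and $G$ computed from the swapped samples.
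Each $G_\epsilon$ has the same law as $G$. With $v(\cdot)$ still defined from the unswapped samples,
\[
G_\epsilon=\langle\epsilon,v(\est_\epsilon)\rangle-2|v(\est_\epsilon)|^2 .
\]
Fix $(W,\Wt)$ and let $T$ be the set of the at most $2^n$ vectors $v(\est_\epsilon)$.
Let $Q$ be the empirical law of the $2nM$ points $(x,y'_m)$ in the $2n$ blocks.
By \eqref{eq:lip}, any $f,g$ with values in $[0,c/h]$ satisfy
\[
|v(f)-v(g)|^2\le\frac{2}{256b^2}\sum_{i=1}^n\bigl(d[f,g](W_i)+d[f,g](\Wt_i)\bigr)\le\frac n{b^2}\,Q(f-g)^2 .
\]
Take a minimal cover of $\F$ in $L^2(Q)$ of radius $rb/\sqrt n$.
Clip its centers to $[0,c/h]$, which does not increase their distance to any member of $\F$.
Their images under $v$ are then the centers of a cover of $T$ of radius $r$.
By Assumption~\ref{ass} and $F_h\le b$, there are at most $\exp((A\sqrt n/r)^{2\rho})$ of them.
Lemma~\ref{lem:chain} with $R=A\sqrt n$ gives $\E_\epsilon e^{G_\epsilon}\le e^H$ for every $(W,\Wt)$.
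By \eqref{eq:offset} and Jensen's inequality,
\[
\E\exp\left(\frac{n\,\ER(\est)}{64b^2}\right)\le\E e^{G}=\E\,\E_\epsilon e^{G_\epsilon}\le e^H .
\]
This is the claim, since $64b^2=256c^2/h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Proposition~\ref{prop} and Markov's inequality give
\[
\mathbb P\left(\ER(\est)\ge64b^2\,\frac{H+t}{n}\right)\le e^{-t}.
\]
This threshold is at most the one in \eqref{eq:thm}. Indeed, $\rho/(1+\rho)\le1/2$ and $2^{1-\rho}\ge1$ imply
\[
64b^2\,\frac Hn\le5120\max\{1,A\}\,\frac{c^2\,2^{1-\rho}}{h^2\sqrt n\,(1-\rho)},
\]
while $C\ge1$ and $64b^2\le64\bigl(\sqrt{b^2+1/8}+b\bigr)^2=\bigl(\sqrt{b^2+1/8}-b\bigr)^{-2}$.
\end{proof}

\section{Normalizing the Envelope}\label{app:env}

This appendix concerns the statement of Assumption~\ref{ass} and is not used in the proof.
If the entropy condition holds with an envelope $F_h\le\kappa c/h$, then it holds with envelope $c/h$ and constant $\kappa A$, so our results apply.
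With no restriction on $F_h$, however, no constant $C$ makes \eqref{eq:thm} true in general.

To see this, let $X$ and $Y$ be independent and uniform on $[0,1]$, and take $K_h=h^{-1}\mathbf 1_{[0,h]}$ and $c=M=1$.
Split $[0,1]$ into $D_h$ equal cells, where $D_h=\lceil1/(h-1)\rceil$ for $h>1$ and $D_h=1$ otherwise.
Let $\F$ consist of the functions of $x$ alone that are constant on each cell and take values in $[0,1/h]$.
Then
\[
\log N(\varepsilon,\F,L^2(Q))\le D_h\log\Bigl(1+\frac1{h\varepsilon}\Bigr)\le\frac{D_h}{h\varepsilon},
\]
so the entropy condition holds with $A=1$, $\rho=1/2$, and $F_h=D_h/h$.

Now take $h=1+1/(2n)$. Then $f_h^\star(y|x)=(1-y)/h$, so $\ER(f)=Q^\star(f-1/(2h))^2$ for $f\in\F$.
At least half of the $2n$ cells contain no observation.
The empirical minimizer that vanishes on those cells therefore always has excess risk at least $1/(8h^2)\ge1/32$.
For $t=2$ and any fixed $C$, the threshold in \eqref{eq:thm} tends to zero as $n\to\infty$, so \eqref{eq:thm} fails for large $n$.

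\end{document}
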